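# Convex sets that admit a differentiable exact penalty function computed from function values

Claude

*Autonomous unpublished manuscript*

**Abstract** The exact penalty function of Li and Peng for minimization over a closed convex set $X\subset\mathbb R^n$ contains the gradient of the objective. We determine the sets $X$ for which finitely many objective values can take its place. The objective has a Lipschitz gradient with a known constant. The penalty function must be continuously differentiable, reproduce the stationary points, their values and the minimizers, and not exceed the objective on $X$. A deterministic measurable procedure for evaluating such a function exists if and only if the normal cone map of $X$ is piecewise continuous, and then $4n+1$ values suffice. The condition holds for all semialgebraic convex sets and fails for some planar ones. For objectives with a common gradient bound, we also characterize the sets for which the penalty functions can have uniformly Lipschitz gradients.

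## 1 Introduction

We study the problem

$$\min_{x\in X} f(x), \tag{1}$$

where $X\subset\mathbb R^n$ is nonempty, closed and convex. The objective belongs to the class $\mathcal F(L,M)$ of differentiable functions on $\mathbb R^n$ whose gradient is $L$-Lipschitz and bounded in norm by $M$. Here $0<L<\infty$ and $0<M\le\infty$. With $N(x)$ denoting the normal cone of $X$ at $x$, the stationary points of (1) are the solutions of

$$x\in X,\qquad -\nabla f(x)\in N(x). \tag{2}$$

We call $E\in C^1(\mathbb R^n)$ an *exact penalty function* for $f$ if the following statements hold.

- **(E1)** $\nabla E(x)=0$ if and only if $x$ solves (2), and $E(x)=f(x)$ at such points.
- **(E2)** $E\le f$ on $X$.
- **(E3)** The local (global) minimizers of $E$ on $\mathbb R^n$ are exactly those of $f$ on $X$.

Li and Peng [12] subtracted Fukushima's regularized gap function [9] from $f$ and obtained

$$P_\alpha(x)=f(x)+\min_{y\in X}\Big\{(y-x)^T\nabla f(x)+\frac1{2\alpha}\|y-x\|^2\Big\}.$$

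Their Theorems 3, 6 and 11 give (E1)–(E3) for every $X$ when $f\in C^2$ and $\alpha L<1$. This function is now also known as the forward–backward envelope [14, 17].

Like the differentiable exact penalty functions of nonlinear programming [6–8], $P_\alpha$ contains $\nabla f$. Exact penalty functions that use only values of $f$ are usually nonsmooth [1, 13]. The function in [10] is smooth where an auxiliary variable is positive, but the solutions lie where that variable vanishes. The closest positive result is due to Xiao, Liu and Toh [20]. For regular equality constraints, their smooth constraint dissolving function uses one value of $f$ and is exact near the feasible set. Its extension to problems with a convex constraint [21] retains that constraint.

We ask: *for which convex sets can a differentiable exact penalty function be computed from values of $f$ alone?* Inserting a difference quotient with a fixed step into $P_\alpha$ does not work, because it moves the stationary points.

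A *value scheme* for $\mathcal F(L,M)$ assigns an exact penalty function $E_f$ to each $f$ in the class, together with a deterministic procedure for evaluating it. Given $x$, the procedure requests finitely many values of $f$ at adaptively chosen points of $\mathbb R^n$ and returns $E_f(x)$. Their number may depend on $x$ and $f$. For fixed $x$, the next point, the decision to stop and the output are Borel functions of the values received. The data $X,L,M$ are known, and only evaluations of $f$ are counted.

The answer depends on the regularity of $N$. Put

$$m(x,p)=\operatorname{dist}(-p,N(x)),\qquad x\in X.$$

This function is 1-Lipschitz in $p$. It is lower semicontinuous in $x$ because $N$ has a closed graph. We say that $N$ is *continuous on* $C\subset X$ if the restriction of $m(\cdot,p)$ to $C$ is continuous for every $p$. It is *piecewise continuous* if $X$ is a countable union of closed sets on which it is continuous. We also use the curvature

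$$\kappa=\sup_{x\in X}\ \limsup_{y\to x,\ y\in X\setminus\{x\}}\ \sup_{\nu\in N(y),\,\|\nu\|\le1}\frac{\operatorname{dist}(\nu,N(x))}{\|y-x\|}, \tag{3}$$

with $\kappa=0$ for a singleton.

We prove that a value scheme exists if and only if $N$ is piecewise continuous (Theorem 9). Either $4n+1$ values suffice or no finite number does. For $M<\infty$, the gradients $\nabla E_f$ can have a common Lipschitz constant if and only if $\kappa<\infty$ (Theorem 10). No constraint qualification is assumed, and $X$ need not be bounded or have interior points.

Section 2 reduces the construction to finding a suitable function of $(x,p)$, and Sect. 3 finds such functions. Section 4 proves necessity and the two characterizations. Section 5 treats particular sets, and Sect. 6 concludes.

## 2 Kernels, stationary points, and minimizers

We write $\Pi_K$ for the projection onto a closed convex set $K$ and $d_K$ for the distance to it. For $a>0$ let

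$$\Psi_a(x,p)=\min_{y\in X}\Big\{p^T(y-x)+\frac1{2a}\|y-x\|^2\Big\}=\frac1{2a}d_X^2(x-ap)-\frac a2\|p\|^2 .$$

Thus $P_\alpha(x)=f(x)+\alpha^{-1}\Psi_1(x,\alpha\nabla f(x))$. With $R_a=x-\Pi_X(x-ap)$ we have

$$\nabla\Psi_a=(R_a/a-p,\,-R_a),\qquad R_a/a-p\in N(x-R_a). \tag{4}$$

Put $R=R_1$, $r=\|R\|$ and $\Omega=\{(x,p):r>0\}$. The function $r$ is 1-Lipschitz in each of $x$ and $p$. It vanishes exactly when $x\in X$ and $-p\in N(x)$. On $\Omega$ define the convex sets

$$\Gamma(x,p)=\big\{(u,v):(p+u)^TR>\tfrac15\,r(r+\|v\|)\big\}.$$

A *kernel* is a function $\Phi\in C^1(\mathbb R^{2n})$ such that

- **(K1)** $\Phi\ge\Psi_1$ everywhere, and $\Phi\le0$ on $X\times\mathbb R^n$;
- **(K2)** $\nabla\Phi(x,p)\in\Gamma(x,p)$ on $\Omega$.

By (K1), $\Phi-\Psi_1$ attains its minimum $0$ wherever $r=0$. Hence

$$\Phi=0\quad\text{and}\quad\nabla\Phi=(-p,0)\qquad\text{where } r=0. \tag{5}$$

Our first kernel is built from $\Delta=\Psi_1-\Psi_2$, a form of the D-gap function [15, 22].

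**Lemma 1** *We have $\|R_2\|\le2r$, $r^2/4\le\Delta\le r^2$ and $\|\nabla\Delta\|\le2r$. The function $\Phi_0=2\Psi_1-\Psi_2$ is a kernel whose gradient has an absolute Lipschitz constant, and*

$$\Phi_0\ge\Psi_1+r^2/4,\qquad (p+\nabla_x\Phi_0)^TR\ge r^2,\qquad\|\nabla_p\Phi_0\|\le r. \tag{6}$$

*Proof* By (4) and monotonicity of $N$, we have $(2R_1-R_2)^T(R_2-R_1)\ge0$. These two vectors add up to $R$, so each has norm at most $r$. The bound on $R_2$ and all gradient estimates now follow from (4). Inserting the minimizer for each $\Psi_a$ into the other gives $r^2/4\le\Delta\le\|R_2\|^2/4$. For $x\in X$, the choice $y=x-R_2/2\in X$ gives $\Psi_1\le\Psi_2/2$, that is, $\Phi_0\le0$. □

Fix $f\in\mathcal F(L,M)$ and $\alpha>0$ with $\lambda:=\alpha L\sqrt n\le1/8$. Put $q=\alpha\nabla f$ and $\varrho(x)=r(x,q(x))$. Then $S=\{\varrho=0\}$ is the solution set of (2). Let $q_h(x)$ have the components $\alpha(f(x+he_i)-f(x))/h$. We have

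$$\|q_h-q\|\le\lambda h/2,\qquad\|Dq_h\|\le\lambda,\qquad \operatorname{Lip}(Dq_h)\le2\lambda/h. \tag{7}$$

Matching the step to the stationarity residual is familiar in derivative-free optimization [3]. Here it must be done differentiably. In this section $C$ denotes absolute constants.

**Lemma 2** *There is a map $g:\mathbb R^n\to\mathbb R^n$ with $\|g-q\|\le4\lambda\varrho$ and the following properties.*

(1) *Outside $S$, the map $g$ is $C^1$, $\|Dg\|\le C\lambda$, and $Dg$ has local Lipschitz constant at most $C\lambda/\varrho$.*

(2) *Given a number $\hat\varrho\in(\varrho(x)/2,2\varrho(x))$, one can compute $g(x)$ from $f(x)$ and $2n$ further values of $f$.*

*Proof* Choose a smooth $\chi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For $k\in\mathbb Z$ put $h_k=32^k$ and

$$\theta_k(x)=\chi\big(h_k^{-2}\Delta(x,q_{h_k}(x))\big).$$

By Lemma 1 and (7), $\theta_k=0$ where $\varrho\le h_k/2$, and $\theta_k=1$ where $\varrho\ge4h_k$. Set $g=q$ on $S$ and

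$$g=\theta_kq_{h_k}+(1-\theta_k)q_{h_{k-1}}\quad\text{on }U_k=\{h_k/8<\varrho<16h_k\}.$$

Only consecutive sets $U_k$ overlap, and both formulas give $q_{h_k}$ on $U_k\cap U_{k+1}$. So $g$ is well defined.

On $U_k$ we have $\|g-q\|\le\lambda h_k/2\le4\lambda\varrho$ and $\|q_{h_k}-q_{h_{k-1}}\|\le\lambda h_k$. Lemma 1 and (7) show that $\|\nabla\theta_k\|\le C/h_k$ there, and that $\nabla\theta_k$ has local Lipschitz constant at most $C/h_k^2$. The product rule gives the first statement. For the second, choose $k$ with $h_k/4\le\hat\varrho<8h_k$. Then $x\in U_k$. □

**Theorem 3** *There is an absolute constant $c_0\in(0,1/8]$ such that, for every kernel $\Phi$ and $\lambda\le c_0$,*

$$E_f(x)=f(x)+\alpha^{-1}\Phi(x,g(x)) \tag{8}$$

*is an exact penalty function for $f$. If $\nabla\Phi$ is $K$-Lipschitz, then $\nabla E_f$ is $C(1+K)/\alpha$-Lipschitz.*

*Proof* We evaluate $\Phi$, $R$ and $r$ at $(x,g(x))$. Then $\varrho/2\le r\le2\varrho$ and $\|g-q\|\le8\lambda r$. Outside $S$,

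$$\alpha\nabla E_f=(q-g)+(g+\nabla_x\Phi)+Dg^T\nabla_p\Phi. \tag{9}$$

For small $c_0$, (K2) gives

$$\alpha R^T\nabla E_f\ge(\tfrac15-C\lambda)\,r(r+\|\nabla_p\Phi\|)>0.$$

At $\bar x\in S$ we have $\|g(x)-g(\bar x)\|=O(\|x-\bar x\|)$, since $q$ and $\varrho$ are Lipschitz. By (5), $E_f(\bar x)=f(\bar x)$ and $E_f$ is differentiable at $\bar x$ with zero gradient. Since $Dg$ is bounded, (9) tends to zero as $x\to\bar x$. Hence $E_f\in C^1$ and (E1) holds. Property (E2) follows from (K1).

For (E3) we follow [12, Theorems 7 and 10]. The map $y(x)=\Pi_X(x-g(x))$ is continuous and fixes each point of $S$. For small $c_0$, (K1) and the Lipschitz continuity of $\nabla f$ give

$$\alpha E_f(x)\ge\alpha f(x)+g^T(y-x)+\tfrac12r^2\ge\alpha f(y)+\big(\tfrac12-\tfrac{17}2\lambda\big)r^2\ge\alpha f(y(x)).$$

Thus a local (global) minimizer of $f$ on $X$ is a local (global) minimizer of $E_f$. The converse follows from (E1) and (E2).

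Finally let $\nabla\Phi$ be $K$-Lipschitz. The residual vanishes at $(x-R,g-R)$, so (5) gives $\|\nabla_p\Phi\|\le\sqrt2Kr$. By Lemma 2, the local Lipschitz constant of (9) outside $S$ is at most $C(1+K)$. As $\nabla E_f$ is continuous and vanishes on $S$, this bound is global. □

Values of $f$ do not determine $\varrho(x)$ within a factor of two when it is very small. We therefore want (8) to ignore $g(x)$ in that case. Call a kernel *$\mu$-flat* if for each $x\in X$ there is $\eta\in(0,\mu]$ such that

$$\Phi(x,p)=0\quad\text{whenever }\|p\|\le\mu\text{ and }r(x,p)\le\eta. \tag{10}$$

**Lemma 4** *If $M<\infty$ and $\Phi$ is $2\alpha M$-flat, then (8) can be computed from at most $3n+1$ values of $f$. If $\Phi$ is $\mu$-flat for all $\mu>0$, then $4n+1$ values suffice even for $M=\infty$.*

*Proof* In the first case take $\mu=2\alpha M$. In the second, spend $n$ extra values on $\mu=2\|q_1(x)\|+1$. Either way, $\|q(x)\|\le\mu/2$. Take $\eta$ from (10) if $x\in X$, and $\eta=d_X(x)$ otherwise. With $h=\eta/3$, compute $\hat\varrho=r(x,q_h(x))$ from $n+1$ values. Then $|\hat\varrho-\varrho(x)|\le h/2$.

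If $\hat\varrho>h$, Lemma 2 computes $g(x)$ from $2n$ more values. Otherwise $\varrho(x)\le\eta/2$, which forces $x\in X$ because $\varrho\ge d_X$. Moreover $\|g(x)-q(x)\|\le\eta/2$. So (10) applies to $p=g(x)$, and $E_f(x)=f(x)$. □

## 3 Flat kernels

We need the following consequence of Whitney's extension construction [19], [16, Chap. VI]. In this section $C$ depends only on $n$.

**Lemma 5** *Let $F\subset X\times\mathbb R^n$ be nonempty and closed, and let $\nu:F\to\mathbb R^n$ be continuous with $\nu(z,s)\in N(z)$. There is $W\in C^1(\mathbb R^{2n})$ with $W=0$ and $\nabla W=(\nu,0)$ on $F$. Each $W(x,p)$ is a convex combination of numbers $\nu(z,s)^T(x-z)$, where $(z,s)\in F$ lies within $C\operatorname{dist}((x,p),F)$ of $(x,p)$. In particular, $W\le0$ on $X\times\mathbb R^n$. If $\nu$ is $K$-Lipschitz, then $\nabla W$ is $CK$-Lipschitz.*

*Proof* For $\nu\in N(z)$ and $\nu'\in N(z')$,

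$$0\ge\nu^T(z'-z)\ge-\|\nu-\nu'\|\,\|z-z'\|.$$

So the affine functions $\nu(z,s)^T(x-z)$ satisfy Whitney's $C^1$ condition, and his $C^{1,1}$ condition if $\nu$ is Lipschitz. Outside $F$, Whitney's extension averages these functions by a partition of unity. This gives the stated form of $W$. □

**Theorem 6** *If $N$ is piecewise continuous, there is a kernel that is $\mu$-flat for every $\mu>0$.*

*Proof* *Step 1: the set on which the kernel will vanish.* Write $X$ as an increasing union of compact sets $C_j$, $j\ge1$, on which $N$ is continuous. On $C_j\times\mathbb R^n$ the function $m$ is continuous and vanishes where $r$ does. Hence there are $\eta_j>0$ with $\eta_{j+1}\le\eta_j/16$ such that

$$m\le2^{-j-1}\quad\text{on }Z_j=\{(x,p):x\in C_j,\ \|p\|\le j,\ r\le\eta_j\}.$$

Let $Z=\Omega\cap\bigcup_jZ_j$. The union is locally finite in $\Omega$. Thus $Z$ is closed in $\Omega$ and locally contained in a single $C_j\times\mathbb R^n$.

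Define $\omega(\eta_{j+1})=2^{-j}$ for $j\ge0$, interpolate $\log\omega(t)$ linearly in $\log t$, and put $\omega(t)=1$ for $t\ge\eta_1$. Then $\omega(0+)=0$ and $0\le t\omega'(t)\le\omega(t)/4$ almost everywhere. A point of $Z$ with $\eta_{j+1}<r\le\eta_j$ belongs to $Z_j$. Therefore

$$m<\omega(r)\quad\text{on }Z. \tag{11}$$

*Step 2: a nonsmooth kernel.* For $t>0$ put

$$\psi(x,p,t)=\min_{y\in X}\big\{p^T(y-x)+t\|y-x\|+\tfrac12\|y-x\|^2\big\},$$

and let $\phi(x,p)=\psi(x,p,\omega)$ on $\Omega$, where $\omega=\omega(r(x,p))$. The minimizer for $\Psi_1$ is unique and differs from $x$, so

$$\Psi_1<\phi\le\Psi_1+\omega r. \tag{12}$$

Also $\phi\le0$ for $x\in X$. If $z\in X$, $\nu\in N(z)$ and $\|p+\nu\|\le\omega$, then the minimized expression is at least $-\nu^T(y-x)\ge\nu^T(x-z)$. Hence

$$\phi(x,p)\ge\nu^T(x-z)\quad\text{for all such }z,\nu. \tag{13}$$

By (11), $\phi=0$ on $Z$.

We next estimate the Clarke gradient $\partial\phi$ [2]. The function $\psi$ is convex in $x$ and concave in $(p,t)$, hence locally Lipschitz. Its unique minimizer $y$ is continuous. Where $\psi$ is differentiable, its gradient has the form $(w-p,\ y-x,\ \|y-x\|)$ with

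$$w\in(p+N(y))\cap\big(x-y+t\,\partial\|\cdot\|(x-y)\big).$$

This description is preserved by limits and convex combinations, so it covers $\partial\psi$. By the chain rule, every element of $\partial\phi$ has the form

$$(u,v)=(w-p+b_1,\ y-x+b_2),\qquad\|b_i\|\le\|y-x\|\,\omega/(4r).$$

We have $x-y=\tau w$ with $0\le\tau\le1$. Either $\tau=0$ and $\|w\|\le\omega$, or $\|w\|=\|x-y\|+\omega$. In both cases $r\|b_i\|\le\tau\|w\|^2/4$.

Monotonicity of $N$ and (4) give $(w-R)^T(R-\tau w)\ge0$, that is,

$$(1+\tau)\,w^TR\ge r^2+\tau\|w\|^2 .$$

By the Cauchy–Schwarz inequality this implies $\|x-y\|=\tau\|w\|\le r$. Consequently

$$(p+u)^TR\ge\tfrac12r^2+\tfrac14\tau\|w\|^2,\qquad r(r+\|v\|)\le2r^2+\tfrac14\tau\|w\|^2 .$$

It follows that $\partial\phi(x,p)$ lies in

$$\Gamma'(x,p)=\{(u,v)\in\Gamma(x,p):\ \|p+u\|<r+2\omega,\ \|v\|<r+2\omega\}.$$

These sets are convex and their graph is open.

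*Step 3: smoothing.* We use mollification and a partition of unity, as in [4], but must also preserve the values on $Z$. Fix $\zeta\in\Omega$. Choose a compact convex neighborhood $V$ of $\partial\phi(\zeta)$ and a small open ball $U$ about $\zeta$ such that $V\subset\Gamma'$ and $\partial\phi\subset V$ throughout a neighborhood of $\overline U$. We claim that, after shrinking $U$, there is for every $\delta>0$ a function $\phi_\delta\in C^1(U)$ with

$$\phi-2\delta\le\phi_\delta\le\phi,\qquad\nabla\phi_\delta\in V,\qquad\phi_\delta=0\text{ on }Z\cap U. \tag{14}$$

Mollifying $\phi$ and subtracting a constant gives a smooth $\tilde\phi$ with $\phi-\delta\le\tilde\phi\le\phi$ and $\nabla\tilde\phi\in V$. If $\zeta\notin Z$, take $U$ disjoint from $Z$ and $\phi_\delta=\tilde\phi$.

If $\zeta\in Z$, apply Lemma 5 to $F=Z\cap\overline U$ and $\nu(z,s)=\Pi_{N(z)}(-s)$. This selection is continuous because $m$ is continuous on $F$ and $N$ has a closed graph. By (11) and (13), $W\le\phi$ near $\zeta$, with equality on $Z$. Hence $\nabla W(\zeta)\in\partial\phi(\zeta)$. Shrink $U$ so that $W\le\phi$ and $\nabla W\in V$ on $U$. Choose a $C^1$ function $\sigma$ with $0\le\sigma'\le1$ and $(t-\delta)_+\le\sigma(t)\le t_+$. Then $\phi_\delta=W+\sigma(\tilde\phi-W)$ satisfies (14).

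Take a locally finite smooth partition of unity $\{\theta_i\}$ on $\Omega$, with compact supports in such balls. Let $\Phi=\sum_i\theta_i\phi_{i,\delta_i}$. Then $\Phi\le\phi$, $\Phi=0$ on $Z$, and

$$\nabla\Phi=\sum_i\theta_i\nabla\phi_{i,\delta_i}+\sum_i(\phi_{i,\delta_i}-\phi)\nabla\theta_i .$$

On each support, the first sum stays a positive distance from the complement of $\Gamma'$, whatever the $\delta_i$. Each support meets only finitely many others. We may therefore choose the $\delta_i$ so small that $\nabla\Phi\in\Gamma'$ and $\Phi>\Psi_1$ on $\Omega$.

Set $\Phi=0$ outside $\Omega$. Since $0\le\Phi-\Psi_1\le\omega r$, the function $\Phi$ is differentiable there with gradient $(-p,0)$. The bounds in $\Gamma'$ make $\nabla\Phi$ continuous. Thus $\Phi$ is a kernel. It vanishes on every $Z_j$, so it is $\mu$-flat for every $\mu$. □

When $\kappa$ is finite, a small correction of $\Phi_0$ suffices.

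**Theorem 7** *There is $\epsilon\in(0,1/2]$, depending only on $n$, with the following property. If $\mu>0$ and $2\mu\kappa<\epsilon^2$, then there is a $\mu$-flat kernel with $C$-Lipschitz gradient.*

*Proof* The constants $C$ below do not depend on $\epsilon$. For each $x\in X$ choose $\delta(x)\in(0,\mu]$ such that

$$\operatorname{dist}(\nu,N(x))\le\epsilon^2\|y-x\|\quad\text{if }y\in X,\ \|y-x\|\le\delta(x),\ \nu\in N(y),\ \|\nu\|\le2\mu. \tag{15}$$

Let $Z=\{(x,p):x\in X,\ \|p\|\le\mu,\ r\le\delta(x)/2\}$.

*Step 1: $\Phi_0$ nearly vanishes on $Z$.* At a point of $Z$ put $\nu_0=\Pi_{N(x)}(-p)$, $w=p+\nu_0$, and $w_a=R_a/a$ for $a=1,2$. Then $\|w_a\|\le r$, and (4) and (15) give

$$\|w\|\le\|w_a\|+2\epsilon^2r\le2r.$$

Monotonicity of $N$ gives $(w-w_a)^Tw_a\ge0$. Hence

$$\|w-w_a\|^2\le\|w\|^2-\|w_a\|^2\le8\epsilon^2r^2 .$$

Since $\nu_0\in N(x)$, we have $\Psi_1\ge-\|w\|^2/2$. Strong convexity and comparison with $y=x$ give $\Psi_2\le-\|w_2\|^2$. Together with $\Phi_0\le0$ and (4), this yields

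$$|\Phi_0|\le8\epsilon^2r^2,\qquad\|\nabla\Phi_0-(\nu_0,0)\|\le C\epsilon r\quad\text{on }Z. \tag{16}$$

*Step 2: a Lipschitz normal field.* Let $\nu(x,p)$ be the average of $\Pi_{N(x)}$ over the ball $B$ with center $-p$ and radius $\epsilon r$, with $\nu=-p$ if $r=0$. Then $\nu\in N(x)$, $\|\nu-\nu_0\|\le\epsilon r$ and $\|p+\nu\|\le3r$.

Take $\zeta=(x,p)$ and $\zeta'=(x',p')$ in $Z$, with residuals $r\le r'$. If $\|\zeta-\zeta'\|\ge r$, then

$$\|\nu(\zeta)-\nu(\zeta')\|\le\|p-p'\|+3r+3r'\le C\|\zeta-\zeta'\|.$$

Otherwise (15) applies to $x,x'$ in both orders. On $B$, the functions $d_{N(x)}$ and $d_{N(x')}$ then differ by at most $\epsilon^2\|x-x'\|$, and both are at most $4r$. Now

$$\Pi_{N(x)}-\Pi_{N(x')}=\tfrac12\nabla\big(d^2_{N(x')}-d^2_{N(x)}\big).$$

By the divergence theorem, the average of this difference over $B$ has norm at most $4n\epsilon\|x-x'\|$. Replacing $B$ by the ball belonging to $\zeta'$ changes the average of $\Pi_{N(x')}$ by at most $\|p-p'\|+\epsilon|r-r'|$. Thus $\nu$ is $C$-Lipschitz on $Z$. It extends to $\overline Z$ and remains normal there.

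*Step 3: the correction.* Let $W$ be given by Lemma 5 for $\overline Z$ and $\nu$. By (16) and Taylor's inequality,

$$|W-\Phi_0|\le C\epsilon^2r^2,\qquad\|\nabla(W-\Phi_0)\|\le C\epsilon r$$

on $Z^+=\{\zeta\in\Omega:\operatorname{dist}(\zeta,Z)\le\epsilon r(\zeta)\}$.

Since $r$ is Lipschitz, $\Omega$ carries a Whitney partition of unity whose supports have diameters comparable to a small fixed multiple of $\epsilon r$. Let $\theta$ be the sum of the members whose supports meet $Z$. Then $0\le\theta\le1$, $\theta=1$ on $Z\cap\Omega$, the support of $\theta$ lies in $Z^+$, and $\|D^k\theta\|\le C(\epsilon r)^{-k}$ for $k=1,2$.

The function $T=\theta(W-\Phi_0)$ satisfies $|T|\le C\epsilon^2r^2$ and $\|\nabla T\|\le C\epsilon r$. Its gradient has local Lipschitz constant at most $C$ on $\Omega$. Extended by zero, $T$ therefore has a $C$-Lipschitz gradient on $\mathbb R^{2n}$.

Put $\Phi=\Phi_0+T$. It vanishes on $Z$. It is nonpositive on $X\times\mathbb R^n$, being a convex combination of $W$ and $\Phi_0$. For small $\epsilon$, the margins in (6) give $\Phi\ge\Psi_1$ and (K2). □

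## 4 Necessary and sufficient conditions

Flatness might seem peculiar to the construction above. We now show that every value scheme has a probabilistic form of it. A scheme for $M=\infty$ restricts to one for any finite $M$, so we assume $M<\infty$ when proving necessity.

Let $C_0^2$ be the closure of $C_c^\infty(\mathbb R^n)$ in the $C^2$ norm, and let $\{u_i\}$ be dense in its unit ball. Put $\xi=c\sum_i2^{-i}\gamma_iu_i$, where the $\gamma_i$ are independent standard normal variables. Choose $c>0$ so small that the event

$$\mathcal A=\{\sup\|\nabla\xi\|\le M/4,\ \sup\|\nabla^2\xi\|\le L\}$$

has probability greater than $3/4$. The random function

$$f_{y,p}(z)=\xi(z)+(p-\nabla\xi(y))^Tz$$

has gradient $p$ at $y$. On $\mathcal A$ it belongs to $\mathcal F(L,M)$ whenever $\|p\|\le M/2$.

**Lemma 8** *Suppose that a value scheme is given. For each $x\in X$ there is $\delta(x)>0$ with the following property. If $y\in X$, $\|y-x\|\le\delta(x)$, $-p\in N(y)$ and $\|p\|\le M/2$, then with probability at least $1/2$ the function $f=f_{y,p}$ belongs to $\mathcal F(L,M)$ and satisfies $E_f(x)=f(x)$.*

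*Proof* We may assume that the procedure first requests $f(x)$ and never repeats a point. Let $\pi(y,p)$ be the probability that, on input $f_{y,p}$, it stops and returns the first value received.

For distinct points $z_1,\dots,z_k$, the functionals $\xi\mapsto\xi(z_i)-z_i^T\nabla\xi(y)$ are linearly independent on $C_0^2$. Hence $(f_{y,p}(z_i))_{i\le k}$ is a nondegenerate Gaussian vector. Its density $G_{y,p}(z;v)$ is continuous in $(y,p)$.

Given the first $i-1$ answers, the conditional law of $\xi$ is the same as if the corresponding points had been fixed in advance. This is the standard property of adaptive information under Gaussian measures [18, Chap. 6]. Multiplying the successive conditional densities gives

$$\pi(y,p)=\sum_{k\ge1}\int_{A_k}G_{y,p}(z(v);v)\,dv .$$

Here $A_k\subset\mathbb R^k$ consists of the answer sequences after which the procedure stops and returns $v_1$, and $z(v)$ lists the points requested. Neither depends on $(y,p)$. By Fatou's lemma, $\pi$ is lower semicontinuous.

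If $-p\in N(x)$ and $\|p\|\le M/2$, then (E1) gives $\pi(x,p)\ge\Pr(\mathcal A)>3/4$. By compactness and the closed graph of $N$, there is $\delta(x)>0$ such that $\pi(y,p)>3/4$ for all pairs in the statement. Intersecting the corresponding event with $\mathcal A$ completes the proof. □

In the event of Lemma 8, (E2) shows that $x$ maximizes $E_f-f$ on $X$. Hence $\nabla E_f(x)-\nabla f(x)\in N(x)$. Since $\nabla f(y)=p$ and $\nabla E_f(y)=0$, we obtain

$$m(x,p)\le\|\nabla E_f(x)-\nabla E_f(y)\|+L\|x-y\|. \tag{17}$$

Together with Sect. 3, this leads to the two main results.

**Theorem 9** *For every nonempty closed convex $X$, $0<L<\infty$ and $0<M\le\infty$, the following statements are equivalent.*

(1) *There is a value scheme for $\mathcal F(L,M)$.*

(2) *There is one that uses at most $4n+1$ values at each point.*

(3) *The normal cone map of $X$ is piecewise continuous.*

*Proof* Theorems 3 and 6 and Lemma 4 show that the third statement implies the second, which implies the first.

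Assume the first, and let $X_j=\{x\in X:\delta(x)\ge1/j\}$ with $\delta$ from Lemma 8. Suppose that $x_k\in X_j$ converges to $y$. Take $-p\in N(y)$ with $\|p\|\le M/2$. For all large $k$, the event of Lemma 8 at $x_k$ has probability at least $1/2$. By the reverse Fatou lemma, some single realization $f=f_{y,p}$ belongs to infinitely many of these events. As $\nabla E_f$ is continuous, (17) gives $\liminf_k m(x_k,p)=0$.

The same holds for every subsequence, so $m(x_k,p)\to0$. By homogeneity this is true for all $-p\in N(y)$. For arbitrary $s\in\mathbb R^n$, applying it to $-p=\Pi_{N(y)}(-s)$ gives $\limsup_k m(x_k,s)\le m(y,s)$. Lower semicontinuity then gives $m(x_k,s)\to m(y,s)$.

Thus, at every point of $\overline{X_j}$, the function $m(\cdot,s)$ is the limit of its values along $X_j$. It is therefore continuous on $\overline{X_j}$, and these closed sets cover $X$. □

**Theorem 10** *For $M<\infty$, the following statements hold.*

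(1) *If a value scheme makes $\nabla E_f$ $\Lambda$-Lipschitz for all $f\in\mathcal F(L,M)$, then $\Lambda\ge\kappa M/2-L$. In particular, $\kappa<\infty$.*

(2) *If $\kappa<\infty$, there is such a scheme with at most $3n+1$ values and $\Lambda\le C_n(L+\kappa M)$, where $C_n$ depends only on $n$.*

*Proof* By Lemma 8 and (17), $m(x,p)\le(\Lambda+L)\|x-y\|$ for all $y\in X$ near $x$ and all $-p\in N(y)$ with $\|p\|\le M/2$. Comparison with (3) proves the first statement.

For the second, take $\alpha=c_n/(L+\kappa M)$, with $c_n$ so small that $\lambda\le c_0$ and $4\alpha M\kappa<\epsilon^2$. Apply Theorem 7 with $\mu=2\alpha M$, then Theorem 3 and Lemma 4. □

## 5 Special feasible sets

For polyhedra, including boxes and degenerate polyhedra, the kernel $\Phi_0$ needs no correction.

**Proposition 11** *Suppose that $X$ is a polyhedron and $\alpha L\sqrt n\le c_0$. Then*

$$E_f(x)=f(x)+\frac1\alpha\,d_X^2(x-g(x))-\frac1{4\alpha}\,d_X^2(x-2g(x)) \tag{18}$$

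*defines a value scheme for $\mathcal F(L,\infty)$ with at most $3n+1$ values. The gradient of $E_f$ is $C/\alpha$-Lipschitz, with an absolute constant $C$.*

*Proof* Formula (18) is (8) for $\Phi_0$. For $x\in X$ choose $\eta>0$ such that $X-x$ coincides with its tangent cone within distance $3\eta$ of the origin. If $r\le\eta$, then $\|R_2\|\le2\eta$, so $\Psi_1$ and $\Psi_2$ may both be computed over that cone. Scaling gives $\Psi_2=2\Psi_1$. Thus $\Phi_0(x,p)=0$ with no restriction on $\|p\|$, and the proof of Lemma 4 applies without $\mu$. □

The other two examples in [12], the ball and the ice-cream cone, differ in the smoothness that they allow.

**Proposition 12** *Every nonempty closed convex semialgebraic set admits a value scheme with at most $4n+1$ values. For $M<\infty$, uniformly Lipschitz gradients can be achieved for a Euclidean ball. They cannot be achieved for the ice-cream cone $\{x:x_n\ge\|(x_1,\dots,x_{n-1})\|\}$ when $n\ge3$.*

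*Proof* We use the generic continuity of semialgebraic set-valued maps (see [5]). On any semialgebraic manifold $Y\subset X$, the lower semicontinuous functions $m(\cdot,p)|_Y$, $p\in\mathbb Q^n$, have a dense set of common continuity points by Baire's theorem. The discontinuity set of $N|_Y$ is semialgebraic, so it has smaller dimension than $Y$. Stratification and induction on dimension now cover $X$ by finitely many semialgebraic sets on which $N$ is continuous. Each is a countable union of compact sets, so Theorem 9 applies.

For a ball of radius $\rho$ we have $\kappa\le1/\rho$. At a boundary point $x\ne0$ of the cone, the upper limit in (3) is the largest principal curvature, namely $1/\|x\|$. Hence $\kappa=\infty$. Apply Theorem 10. □

Call $y\in X$ a *corner* if $N(y)$ has nonempty interior. A set is *scattered* if each of its nonempty subsets has an isolated point.

**Proposition 13** *If the set of corners of $X$ is not scattered, no value scheme exists. This remains true if $E_f$ is required only to be Fréchet differentiable and to satisfy (E1). For $n=2$, a value scheme exists if and only if the set of corners is scattered.*

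*Proof* Lemma 8 uses only (E1). Define $X_j$ as in the proof of Theorem 9. Let $y$ be a corner, and take $-p$ in the interior of $N(y)$ with $\|p\|\le M/2$. Then $p^T(x-y)\ge c\|x-y\|$ on $X$ for some $c>0$.

If $x_k\in X_j\setminus\{y\}$ tended to $y$, some realization $f=f_{y,p}$ would satisfy

$$E_f(x_k)-E_f(y)=f(x_k)-f(y)\ge(c-o(1))\|x_k-y\|$$

along a subsequence. This contradicts $\nabla E_f(y)=0$. So no corner is an accumulation point of any $X_j$.

Suppose that $D$ is a nonempty set of corners without isolated points. By Baire's theorem, some $\overline{X_j}$ contains a nonempty relatively open part of $\overline D$. Any point of $D$ in that part is an accumulation point of $X_j$, a contradiction.

For the planar converse we may assume that $X$ has interior, since otherwise it is a polyhedron. A scattered subset of $\mathbb R^2$ is a countable $G_\delta$ set [11]. So the boundary points other than corners form a countable union of closed sets. At these points $N$ is a single ray, and it is continuous on each of these sets by its closed graph. Adding the individual corners and a countable closed cover of the interior shows that $N$ is piecewise continuous. □

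For example, let $\{t_k\}$ enumerate the rationals in $[0,1]$. The epigraph of $t\mapsto\sum_k2^{-k}|t-t_k|$ is a closed convex planar set with no value scheme.

## 6 Conclusion

Finitely many objective values can replace the gradient in a continuously differentiable exact penalty function precisely when the normal cone map is piecewise continuous. For objectives with a common gradient bound, the curvature (3) decides whether uniformly Lipschitz gradients are possible.

Both obstructions disappear after one exact gradient evaluation. Indeed, $\nabla f(x)$ determines $\varrho(x)$. By Lemma 2 and Theorem 3, formula (18) can then be evaluated from $2n+1$ values, and it is an exact penalty function with Lipschitz gradient for every closed convex set.

Our counts concern evaluations of $f$ only, and we do not claim that they are minimal. The kernels of Theorems 6 and 7 are not in closed form. The necessity arguments in Theorems 9 and 10 use (E2). Proposition 13 shows that the existence criterion in the plane is unchanged without (E2), but we do not know the corresponding criterion in higher dimensions.
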